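# The Price of Stability Certificates in Safe Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tu, Robey, and Matni (2021) showed that a learned policy inherits an expert's safety guarantees when both are incrementally stable. They proposed enforcing this with either a Lyapunov function or a contraction metric. We determine the cost of each certificate for closed loops with decay rate $\rho$ and $L$-Lipschitz Jacobians. Write $H=1/(1-\rho)$.

Their Lyapunov analysis has constants exponential in $H$, an issue they left open. We show that safety can require this exponential. For all large enough $H$ and $L$, there are a known four-dimensional plant and a convex policy class, with Rademacher complexity $O(n^{-1/2})$ and common Lyapunov function $\|x\|^2$, on which every interactive learner needs $\exp(\Omega(H\log^2L))$ trajectories to satisfy a hidden Lipschitz trajectory constraint. For smooth $k$-parameter classes on this plant, the worst-case cost at failure probability $\delta$ falls to $\Theta(kH\log^2L/\delta)$, provided $\delta\le1/24$ and $k/\delta$ is not exponentially large.

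Contraction metrics cost far less. Every exponentially incrementally stable system on $\mathbb R^p$ with bounded overshoot and $L$-Lipschitz Jacobian has a contraction metric whose condition number on the ball of radius $R$ is $O(p\log^2H\,\log(H(2+LR)))$. The classical construction gives $O(H)$. We also prove a lower bound of order $\min\{H,\,p\log(LR)\}$ for every fixed overshoot above one, when $p\ge4$ and $LR\gtrsim p$.

## 1 Introduction

Imitation learning (IL) replaces an expensive controller by a policy trained on its demonstrations. Tu et al. (2021) gave conditions under which the replacement is also safe. Their algorithm, CMILe, requires every played policy to be exponentially incrementally input-to-state stable (E-δISS). Its sample complexity does not depend on the task horizon, and is polynomial in the stability time scale $H=1/(1-\rho)$.

Incremental stability concerns all pairs of trajectories, so an implementation must replace it by a pointwise certificate. Tu et al. offer two. The first is a Lyapunov function, which they use in their experiments on stability constraints. It yields E-δISS constants exponential in $H$ (their Proposition 4.7). They leave this issue open and report that they do not observe it in practice. The second is a contraction metric, whose condition number enters the guarantee polynomially (their Proposition 4.2). This route assumes that the expert has a well-conditioned metric, and it is not clear how restrictive that is.

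This paper shows how far each route can be improved.

For Lyapunov certificates, the answer depends on the policy class. If only its Rademacher complexity is controlled, exponentially many trajectories can be necessary for safety, whatever the algorithm (Theorem 3.1(a)). If the class has $k$ smooth parameters, the exponential can be replaced by its exponent (Proposition 3.2), and this is optimal (Theorem 3.1(b)). The lower bounds assume that $H$ and $L$ exceed absolute constants. They use a constraint on the whole trajectory that is not disclosed to the learner.

For contraction metrics, we prove a converse theorem for systems with Lipschitz Jacobians. On a bounded region, the condition number is linear in the state dimension and only polylogarithmic in $H$ (Theorem 4.1). An explicit example shows that this is optimal up to a factor $\log^3H$, for fixed overshoot above one and a large enough region (Theorem 4.2).

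### 1.1 Related Work

**Stability in Imitation Learning.** Tu et al. (2022) extend CMILe to slower incremental convergence rates. Pfrommer et al. (2022) replace the constraint on the learner by derivative matching. Zhang et al. (2025) analyze action chunking and noise injection. All three assume an incrementally stable expert. The conversion from Lyapunov to incremental stability that we examine comes from Boffi et al. (2020). Koochakzadeh and Makin (2026) study the sample complexity of obtaining Lyapunov decrease for an unknown system. In our example the plant is known and decrease holds for every policy.

**Lower Bounds.** The closest result is that of Simchowitz et al. (2025), who prove exponential compounding of errors for non-interactive learners with unknown dynamics. They note that knowledge of the dynamics removes their obstruction. We borrow their plan of amplifying a small regression error through the dynamics. Our bound holds for known dynamics, adaptive data collection, and arbitrary output controllers. This is possible because our expert is only Lyapunov stable. Our parametric bounds use two standard devices: covering arguments for interpolation (Anthony and Bartlett, 2000), and encoding many bits in one parameter (Vapnik, 1995).

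**Converse Contraction Theorems.** Exponential incremental stability is qualitatively equivalent to contraction (Lohmiller and Slotine, 1998; Tran et al., 2016). The usual proof sums over future Jacobians, which gives a condition number of order $H$. That number governs the robustness bounds of contraction-based design (Tsukamoto et al., 2021). For linear systems, the dyadic estimate of Peller (1982) and the similarity theorem of Paulsen (2002) lead to a polylogarithmic bound. Lemma B.1 is this argument applied along one trajectory. We know of no earlier polylogarithmic bound for general nonlinear maps, whose trajectories can merge.

We handle merging with exponential weights and restarts, as in online learning (Littlestone and Warmuth, 1994; Herbster and Warmuth, 1998). Our lower bound draws on the failure of common quadratic certificates for switched systems (Ando and Shih, 1998), and allows the metric to depend arbitrarily on the state.

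## 2 Problem Formulation

We use the setting of Tu et al. (2021). The plant
$$x_{t+1}=f(x_t)+g(x_t)u_t,\qquad x_t\in\mathbb R^p,$$
is known. A policy $\pi$ gives the closed loop $f^\pi_{\rm cl}=f+g\pi$ and trajectories $\varphi^\pi_t(\xi)$, $0\le t<T$. Initial conditions are drawn from a distribution $\mathcal D$ supported on $\|\xi\|\le B_0$. The expert $\pi_\star$ belongs to a known class $\Pi$.

A safety constraint $h(x_0,\dots,x_{T-1})\le0$ is *$(\gamma_h,L_h)$-regular* if $h$ is $L_h$-Lipschitz in the Euclidean norm and $h\le-\gamma_h$ on almost every expert trajectory. Define
$$\ell(\xi;\pi):=\sum_{t=0}^{T-1}\big\|(f^\pi_{\rm cl}-f^{\pi_\star}_{\rm cl})(\varphi_t^{\pi_\star}(\xi))\big\|,\qquad \mathcal R_n(\Pi):=\mathbb E\sup_{\pi\in\Pi}\frac1n\sum_{i=1}^n\varepsilon_i\,\ell(\xi_i;\pi),$$
where the $\varepsilon_i$ are independent random signs.

An *interactive learner* runs $n$ episodes from independent initial conditions drawn from $\mathcal D$. It sees the expert's action at each visited state, and may then apply any input. After each episode it is told whether the trajectory was safe, and it receives no other information about $h$. Finally it outputs a controller, possibly randomized and history dependent, which runs without the expert from a fresh $\xi\sim\mathcal D$. Its *failure probability* is the probability, over both training and testing, that this last trajectory violates the constraint.

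### 2.1 Regularity Assumptions

**Assumption 2.1.** *For every $\pi\in\Pi$, we have $f^\pi_{\rm cl}(0)=0$, and the Jacobian of $f^\pi_{\rm cl}$ is $L$-Lipschitz, where $L>0$.*

Throughout, $\beta\ge1$, $\rho\in[1/2,1)$ and $H=1/(1-\rho)$. Thus $e^{-2/H}\le\rho\le e^{-1/H}$, and $\rho^t\ge1/4$ for $t\le H$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Learning rules are assumed measurable.

### 2.2 Stability and Its Certificates

Consider $x_{t+1}=F(x_t)+u_t$ and $y_{t+1}=F(y_t)$ with $F(0)=0$. The map $F$ is *$(\beta,\rho,\gamma)$-E-δISS* if
$$\|x_t-y_t\|\le\beta\rho^t\|x_0-y_0\|+\gamma\sum_{s<t}\rho^{t-1-s}\|u_s\|$$
for all $x_0,y_0$ and all inputs. It is *$(\beta,\rho,\gamma)$-E-ISS* if this holds when $y_0=0$. The latter is what a Lyapunov function certifies. For example, decrease of $\|x\|^2$ by the factor $\rho^2$ gives $(1,\rho,1)$-E-ISS.

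For continuously differentiable $F$, the E-δISS property implies
$$\|D(F^t)(x)\|\le\beta\rho^t\qquad\text{for all }x,t.\tag{2.1}$$
Conversely, (2.1) implies $(\beta,\rho,\beta)$-E-δISS, because
$$x_t-F^t(x_0)=\sum_{s<t}\big[F^{t-1-s}(x_{s+1})-F^{t-1-s}(F(x_s))\big].$$

A symmetric matrix field $M(x)\succeq I$ is a *contraction metric with rate $r$* if
$$DF(x)^{\mathsf T}M(F(x))\,DF(x)\preceq r\,M(x).\tag{2.2}$$
If also $M\preceq\chi I$, we call $\chi$ a *condition number* for $M$. When these inequalities hold globally, $F$ is $(\sqrt\chi,\sqrt r,\sqrt\chi)$-E-δISS (Tu et al., 2021, Proposition 4.2).

## 3 Safe Imitation with Lyapunov Certificates

Our first result is proved in Appendix A.

**Theorem 3.1.** *There is an absolute constant $H_0$ with the following property. Let $H\ge H_0$, let $m\ge2$ be an integer, let $T\ge H\log m$, and put*
$$S:=\tfrac1{32}H\log^2m.$$
*There are a smooth plant on $\mathbb R^4$ with scalar input, a distribution $\mathcal D$ with $B_0=\sqrt2$, and a convex class $\Pi$ such that:*

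- *every $\pi\in\Pi$ satisfies $\|f^\pi_{\rm cl}(x)\|\le\rho\|x\|$ for all $x$;*
- *Assumption 2.1 holds with $L=Cm^3$;*
- *$\mathcal R_n(\Pi)\le C/\sqrt n$ for every $n$ and every expert in $\Pi$.*

*For this problem the following hold.*

*(a) If $n\le e^S/4$, then for every interactive learner there are an expert in $\Pi$ and an $(m^{-2},1)$-regular constraint for which the failure probability is at least $1/12$.*

*(b) Let $k\ge1$ and $\delta\in(0,1/24]$ satisfy $kS/\delta\le e^S$. There is a smooth subfamily $\{\pi(\cdot,\theta):\theta\in\mathbb R^k,\ \|\theta\|\le1\}\subset\Pi$ with $\|\partial_\theta\pi\|\le1$ and $\|\partial_\theta\partial_x\pi\|\le1$, as follows. If $n\le kS/(200\delta)$, then for every interactive learner there are an expert in the subfamily and an $(m^{-2},1)$-regular constraint for which the failure probability is at least $2\delta$.*

**The exponential dependence.** Take $m=2$. The dimension, smoothness, Lyapunov constants and safety margin are then absolute constants, yet $e^{cH}$ trajectories are needed. The proof also exhibits a single input of size at most $e^{-7S}$ that moves a later state by at least $2/m$. So the E-δISS constants themselves must be exponential.

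**The role of the hidden constraint.** CMILe never uses $h$, and its guarantee covers every regular constraint. Theorem 3.1 limits guarantees of this kind. A learner given both $h$ and the plant could search for safe inputs with no demonstrations at all.

### 3.1 Matching Upper Bounds

*Lyapunov-constrained behavior cloning* returns any $\hat\pi\in\Pi$ that has a $(\beta,\rho,\gamma)$-E-ISS closed loop and zero loss on $n$ expert trajectories. Put $\lambda:=2\beta^2LB_0$ and
$$\Gamma:=\beta\prod_{t\ge0}(1+\lambda\rho^t)\le\beta\exp\!\big(CH\log^2(2+\lambda)\big).\tag{3.1}$$
To check the inequality, take logarithms and split the sum at $t=H\log(2+\lambda)$. Each earlier term is at most $\log(2+\lambda)$, and the later terms sum to at most $H$.

**Proposition 3.2.** *Let Assumption 2.1 hold, and let the expert's closed loop be $(\beta,\rho,\gamma)$-E-ISS. Lyapunov-constrained behavior cloning has failure probability at most $\delta$, simultaneously for all $(\gamma_h,L_h)$-regular constraints, in each of the following cases.*

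*(a) $\mathcal R_n(\Pi)\le\delta\gamma_h/(2L_h\Gamma H)$.*

*(b) $\Pi$ is indexed by $\theta$ in the unit ball of $\mathbb R^k$, the loss $\ell(\xi;\pi_\theta)$ is $L_\theta$-Lipschitz in $\theta$, and*
$$n\ge\frac2\delta\left[k\log\Big(1+\frac{4L_\theta L_h\Gamma H}{\gamma_h}\Big)+\log\frac2\delta\right].$$

*Proof.* Let $F=f^{\hat\pi}_{\rm cl}$ and $A_0=DF(0)$. Differentiating $\|F^t(x)\|\le\beta\rho^t\|x\|$ at zero gives $\|A_0^t\|\le\beta\rho^t$. Hence the norm $|v|_*:=\sup_{t\ge0}\rho^{-t}\|A_0^tv\|$ satisfies $\|v\|\le|v|_*\le\beta\|v\|$ and $|A_0v|_*\le\rho|v|_*$.

Put $d_t=\varphi^{\hat\pi}_t(\xi)-\varphi^{\pi_\star}_t(\xi)$. Then $d_{t+1}=J_td_t+\Delta_t$, where $J_t$ is the mean of $DF$ on the segment joining the two states, and $\sum_t\|\Delta_t\|=\ell(\xi;\hat\pi)$. Both states have norm at most $\beta\rho^tB_0$, so $\|J_t-A_0\|\le L\beta\rho^tB_0$. Therefore
$$|d_{t+1}|_*\le\rho(1+\lambda\rho^t)|d_t|_*+\beta\|\Delta_t\|.$$
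Unrolling and summing gives $\sum_t\|d_t\|\le\Gamma H\,\ell(\xi;\hat\pi)$. Every regular constraint thus holds when $\ell(\xi;\hat\pi)\le\epsilon:=\gamma_h/(L_h\Gamma H)$.

In case (a), symmetrization gives $\mathbb E\,\ell(\xi;\hat\pi)\le2\mathcal R_n(\Pi)\le\delta\epsilon$. Apply Markov's inequality.

In case (b), take an $\epsilon/(2L_\theta)$-net of the ball with at most $(1+4L_\theta/\epsilon)^k$ points. Call a net point bad if its loss exceeds $\epsilon/2$ with probability more than $\delta/2$. By a union bound, with probability at least $1-\delta/2$ every bad point has loss above $\epsilon/2$ on some sample. The net point nearest the output has loss at most $\epsilon/2$ on all samples, so on this event it is not bad. Then $\mathbb P_\xi(\ell(\xi;\hat\pi)>\epsilon)\le\delta/2$. ∎

**Tightness.** On the instances of Theorem 3.1, $\log\Gamma=O(S)$. Case (a) then needs $e^{O(S)}$ trajectories at fixed $\delta$, and case (b) needs $O(kS/\delta)$. The two minimax sample complexities are therefore
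$$\exp\!\big(\Theta(H\log^2L)\big)\qquad\text{and}\qquad\Theta\!\big(kH\log^2L/\delta\big),$$
the first for any fixed $\delta<1/12$.

**Parametric classes.** For the smooth classes in Proposition 3.3 of Tu et al. (2021), the proof of their Proposition B.1 gives $L_\theta=B_0B_gB_\theta L_{\partial^2\pi}\beta H$ in their notation. That calculation uses only the decay of trajectories. For those classes, case (b) gives safety from a Lyapunov certificate with polynomially many trajectories, in one epoch.

## 4 Certifying Exponential δISS with Contraction Metrics

Theorem 3.1 gives a reason to use the second certificate when the expert is incrementally stable. The expert must then have a metric of the prescribed condition number, since it is the feasible point from which the analysis of CMILe starts. The next two theorems, proved in Appendices B and C, show how large that number must be.

**Theorem 4.1.** *Let $F:\mathbb R^p\to\mathbb R^p$ be $(\beta,\rho,\gamma)$-E-δISS, with $F(0)=0$ and $L$-Lipschitz Jacobian. For every $R>0$, there is a continuous contraction metric $M$ with rate $\rho$ on $\mathbb R^p$ such that $M\preceq\chi I$ along every trajectory starting in the ball $\|x\|\le R$, where*
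$$\chi=\min\Big\{\beta^2H,\ \ C\beta^8\,p\,\log^2H\,\log\big(\beta H(2+LR)\big)\Big\}.$$

**Theorem 4.2.** *Let $\beta>1$ and $\epsilon:=\min\{1,\sqrt\beta-1\}$. Suppose that $p\ge4$ and $LR\ge Cp/\epsilon^2$. There is a smooth $(\beta,\rho,\beta)$-E-δISS map $F$ on $\mathbb R^p$, with $F(0)=0$ and $L$-Lipschitz Jacobian, that has the following property. If a matrix field satisfies $I\preceq M\preceq\chi I$ and (2.2) with $r=1$ on the ball $\|x\|\le R$, then*
$$\chi\ge c\,\epsilon^2\min\{H,\ p\log(LR)\}.$$
*No regularity of $M$ is assumed.*

For fixed $\beta>1$, in the range of Theorem 4.2, the bounds differ by a factor $O(\log^3H)$. They agree up to a constant when $p\log(LR)\ge H$.

**Effect on sample complexity.** The loss of safety margin in equation (B.3) of Tu et al. (2021) scales as $\gamma^2\beta/\sqrt n$, up to logarithms and with the other constants held fixed. A metric with rate $\rho$ certifies $\beta=\gamma=\sqrt\chi$ and a time scale $1/(1-\sqrt\rho)\le2H$. The required number of trajectories therefore scales as $\chi^3$.

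With the classical metric this is an additional factor $H^3$. Theorem 4.1 reduces it to $p^3$ times logarithms. Theorem 4.2 shows that no choice of metric brings it below order $\min\{p,H\}^3$ in general. This last statement limits the certificate; it is not a lower bound for all learners.

**The role of merging trajectories.** Along one trajectory, a metric with condition number $O(\log^2H)$ exists, but its value at each time may depend on the past. When trajectories merge, one matrix $M(x)$ must serve several pasts.

The example of Theorem 4.2 forgets one bit at each step, and each bit adds a constant to the condition number. The proof of Theorem 4.1 averages the metrics of all plausible pasts. Its error at each step is bounded by the change in the logarithm of their total weight, plus a term of order $1/H$. These changes telescope to a logarithmic covering number of the region.

## 5 Conclusion and Future Work

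A Lyapunov certificate can leave an exponential sample cost for safety, which becomes polynomial for smooth parametric classes. A contraction metric for a smooth, incrementally stable expert has worst-case condition number $\min\{p,H\}$, up to logarithms and for fixed overshoot.

Three questions remain. Theorem 3.1 concerns safety, and does not show that CMILe's imitation loss must be exponentially large. The metric of Theorem 4.1 is built from a net of exponential size, and we do not give an efficient construction. Finally, we have not determined the exact logarithmic factors or the optimal power of $\beta$ in that theorem.

## A Proof of Theorem 3.1

### A.1 The Plant and the Policy Class

Identify $\mathbb R^4$ with $\mathbb C^2$ and write $x=(z,w)$. Fix a smooth $\psi:[0,\infty)\to[0,1]$ that vanishes on $[0,1/2]$ and equals one on $[1,\infty)$. Put $Q(0)=0$ and
$$Q(re^{i\omega}):=\rho^2\,r\,\psi(mr)\,\psi(1/r)\,e^{im\omega}.$$
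For $1/m\le r\le1$, this map multiplies the radius by $\rho^2$ and the angle by $m$. The plant is
$$z_{t+1}=Q(z_t),\qquad w_{t+1}=Q(w_t)+iu_t,\qquad u_t\in\mathbb R.$$
Let $\mathcal D$ be the law of $(e^{i\omega},1)$ for a uniform angle $\omega$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\zeta(0)=1$. Let $\Pi$ consist of the policies
$$\pi_s(z,w):=\zeta\big(H(|z|-1)\big)\,s(\arg z),$$
where $s$ is a $C^2$ function on the circle with $|s|,|s'|,|s''|\le1/(4H^2)$. This class is convex.

**Stability.** If $\pi_s(x)\ne0$, then $\|x\|\ge1/2$, so $|\pi_s(x)|\le1/(4H)\le\rho(1-\rho)\|x\|$. Hence $\|f^{\pi_s}_{\rm cl}(x)\|\le\rho^2\|x\|+|\pi_s(x)|\le\rho\|x\|$ for all $x$.

**Smoothness.** The radial profile $P(r)=r\psi(mr)\psi(1/r)$ is supported in $[1/(2m),2]$. It satisfies $P\le r$, $|P'|\le C$ and $|P''|\le Cm$. Thus
$$\|D^2Q\|\le C\big(|P''|+m|P'|/r+m^2P/r^2\big)\le Cm^3.$$
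The first two derivatives of $\pi_s$ are bounded by $C$.

**Complexity.** Whatever the inputs, $|z_t|\le\rho^2<1-1/H$ for $t\ge1$. Every policy in $\Pi$ therefore plays zero after the first step, and $\ell(\xi;\pi_s)=|s(\omega)-s_\star(\omega)|$. These losses are $1$-Lipschitz functions on the circle, bounded by one. Dudley's entropy bound gives $\mathcal R_n(\Pi)\le C/\sqrt n$ (Wainwright, 2019, Chapter 5).

### A.2 Hidden Bits

Put $\tau:=\lfloor\frac14H\log m\rfloor$ and $a:=\rho^2\tan(\pi m^{1-\tau})$. For $H_0$ large enough, $3\le\tau<T$ and
$$\max\{a,\ m^{-\tau}\}\le4m^{1-\tau}\le4m^2e^{-8S}\le e^{-7S},\qquad H^2\le e^S.\tag{A.1}$$

Since $\rho^{2\tau}\ge e^{-4\tau/H}\ge1/m$, we have $z_t=\rho^{2t}e^{im^t\omega}$ for $t\le\tau$. If only the first input is nonzero and $u_0\in[0,a]$, then $w_1=\rho^2+iu_0$ has modulus in $[\rho^2,1]$. So $|w_\tau|\ge1/m$ and $\arg w_\tau=m^{\tau-1}\arctan(u_0/\rho^2)$. In particular, $w_\tau$ is real in the following two cases:
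$$u_0=0\ \Longrightarrow\ w_\tau\ge1/m,\qquad u_0=a\ \Longrightarrow\ w_\tau\le-1/m.\tag{A.2}$$

Let $1\le N\le J\le e^S$ be integers, and divide the circle into $J$ equal arcs. Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $[\frac1{10},\frac9{10}]$ and equals one on $[\frac15,\frac45]$. For $\sigma\in[0,1]^N$ and $\omega\in[0,2\pi)$, put
$$s_\sigma(\omega):=a\sum_{j=1}^N\sigma_j\,\phi\Big(\frac{J\omega}{2\pi}-j+1\Big).$$
This function and its first two derivatives are bounded by $CaJ^2\le Ce^{-5S}\le1/(4H^2)$. Hence $\pi_{s_\sigma}\in\Pi$.

Let $K_\sigma$ be the compact set of length-$T$ trajectories of $\pi_{s_\sigma}$ from the support of $\mathcal D$. Define
$$h_\sigma(x_{0:T-1}):=\operatorname{dist}(x_{0:T-1},K_\sigma)-m^{-2}.$$
This constraint is $(m^{-2},1)$-regular for the expert $\pi_{s_\sigma}$.

**Lemma A.1.** *If $n\le J/2$, then for every interactive learner there is $\sigma\in\{0,1\}^N$ such that the failure probability on $(\pi_{s_\sigma},h_\sigma)$ is at least $N/(12J)$.*

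*Proof.* Consider a trajectory from angle $\omega$, under any inputs. Suppose it lies within $m^{-2}$ of the expert trajectory from angle $\omega'$. Let $\alpha_t\in(-\pi,\pi]$ represent $m^t(\omega-\omega')$ modulo $2\pi$.

For $t\le\tau$, the two $z$-coordinates have the same modulus, which is at least $1/m$. Hence $2\sin(|\alpha_t|/2)\le1/m$, and so $|\alpha_t|\le\pi/(2m)$. Multiplication by $m$ then causes no wraparound, so $\alpha_{t+1}=m\alpha_t$ for $t<\tau$. It follows that $|\alpha_0|\le m^{-\tau}$, which by (A.1) is less than a tenth of an arc.

This has two consequences.

1. The expert's actions and the safety verdict in an episode depend on $\sigma$ only through the bit, if any, of the arc where the episode starts. Here we use that $\phi$ vanishes on the outer tenths of each arc.
2. Suppose $\omega$ is in the middle third of arc $j\le N$. Then $s_\sigma(\omega')=a\sigma_j$. By (A.2) and $m^{-2}<1/m$, a safe trajectory has $\operatorname{Re}w_\tau>0$ if $\sigma_j=0$, and $\operatorname{Re}w_\tau<0$ if $\sigma_j=1$.

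Draw $\sigma$ uniformly from $\{0,1\}^N$. Consider the event that the test angle lies in the middle third of an arc $j\le N$ in which no training episode starts. Its probability is
$$\frac N{3J}\Big(1-\frac1J\Big)^n\ge\frac N{6J}.$$
On this event, condition on all initial angles, the learner's randomness, and all bits except $\sigma_j$. By the first consequence, the test trajectory is the same for both values of $\sigma_j$. By the second, it is unsafe for at least one of them. The failure probability averaged over $\sigma$ is thus at least $N/(12J)$. ∎

### A.3 Completing the Proof

**Part (a).** Apply Lemma A.1 with $N=J=\lfloor e^S\rfloor$.

**Part (b).** Put $b=\lfloor S\rfloor$, $N=kb$ and $J=\lfloor N/(24\delta)\rfloor$. Then $N\le J\le e^S$, $J/2\ge kS/(200\delta)$, and $N/(12J)\ge2\delta$. It remains to realize every bit pattern with $k$ parameters.

Fix a smooth $1$-periodic $\nu:\mathbb R\to[0,1]$ that vanishes on $[0,\frac14]$ and equals one on $[\frac12,\frac34]$. Index the bits by pairs $(i,j)$ with $i\le k$ and $j\le b$, and set
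$$\sigma_{ij}(\theta):=\nu\big(4^{j-1}\sqrt k\,\theta_i\big),\qquad\pi(\cdot,\theta):=\pi_{s_{\sigma(\theta)}}.$$
Given a binary pattern $\bar\sigma$, take $\theta_i=k^{-1/2}\sum_{j\le b}2\bar\sigma_{ij}4^{-j}$. Then $\|\theta\|\le1$. The fractional part of $4^{j-1}\sqrt k\,\theta_i$ lies in $\bar\sigma_{ij}/2+[0,\frac16]$, so $\sigma(\theta)=\bar\sigma$.

At most one bump is active at any state. Hence $\|\partial_\theta\pi\|$ and $\|\partial_\theta\partial_x\pi\|$ are at most $Ca\,4^b\sqrt k\,(J+H)$. By (A.1) and $k\le e^S$, this is at most $Ce^{-4S}\le1$. ∎

## B Proof of Theorem 4.1

Write $A(x):=DF(x)/\rho$ and $\Phi_t(x):=D(F^t)(x)/\rho^t$. By (2.1), $\|\Phi_t(x)\|\le\beta$.

### B.1 Preliminary Results

We use Paulsen's similarity theorem (Paulsen, 2002, Theorem 9.1). Let $U$ be a unital homomorphism from a unital operator algebra to the operators on a Hilbert space. Let $\|U\|_{\rm cb}$ be the supremum of the norms of its entrywise extensions to matrices over the algebra. If $\|U\|_{\rm cb}<\infty$, there is an invertible $X$ with $\|X\|\|X^{-1}\|\le\|U\|_{\rm cb}$ such that $\|XU(a)X^{-1}\|\le\|a\|$ for all $a$.

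**Lemma B.1.** *Let $N$ be a power of two. Let $A_0,\dots,A_{N-2}$ be real $p\times p$ matrices whose consecutive products have norm at most $\beta$. Put $\kappa:=(1+\beta^2\log_2N)^2$. There are real symmetric matrices $M_0,\dots,M_{N-1}$ with*
$$I\preceq M_t\preceq\kappa I,\qquad A_t^{\mathsf T}M_{t+1}A_t\preceq M_t.$$

*Proof.* Let $\Psi(t,s)=A_{t-1}\cdots A_s$, with $\Psi(s,s)=I$. The map $U(a):=[a_{ts}\Psi(t,s)]$ is a unital homomorphism on the lower triangular complex $N\times N$ matrices.

To bound $\|U\|_{\rm cb}$, allow $a$ to have matrix entries. Write it as its diagonal plus $\sum_{j=1}^{\log_2N}a^{(j)}$. Here $a^{(j)}$ consists of the lower-left quarters of the dyadic diagonal blocks of length $2^j$. Each piece has norm at most $\|a\|$.

In a quarter whose first row has index $r$, we have $\Psi(t,s)=\Psi(t,r)\Psi(r,s)$. Thus $U(a^{(j)})=D_1(a^{(j)}\otimes I)D_2$ for block diagonal $D_1,D_2$ of norm at most $\beta$. This gives $\|U\|_{\rm cb}\le\sqrt\kappa$.

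Take $X$ from the similarity theorem, scaled so that $P:=X^*X$ satisfies $I\preceq P\preceq\kappa I$. Then $U(a)^*PU(a)\preceq P$ whenever $\|a\|\le1$. For the matrix unit $a=E_{t+1,t}$, the $(t,t)$ block of this inequality reads $A_t^{\mathsf T}P_{t+1,t+1}A_t\preceq P_{tt}$. Let $M_t$ be the entrywise real part of $P_{tt}$. ∎

The next lemma turns an approximate metric into an exact one.

**Lemma B.2.** *Let $G(x)$ be symmetric and let $\eta(x)\ge0$ be bounded. Suppose that*
$$\rho\,A(x)^{\mathsf T}G(F(x))A(x)\preceq G(x)+\eta(x)I\qquad\text{for all }x.\tag{B.1}$$
*Then $M(x):=G(x)+\sum_{t\ge0}\rho^t\eta(F^t(x))\,\Phi_t(x)^{\mathsf T}\Phi_t(x)$ satisfies (2.2) with $r=\rho$, and*
$$G(x)+\eta(x)I\preceq M(x)\preceq G(x)+\beta^2\sum_{t\ge0}\rho^t\eta(F^t(x))\,I.$$
*If $G$ and $\eta$ are continuous, so is $M$.*

*Proof.* Call the series $\Sigma(x)$; it converges uniformly. Since $\Phi_{t+1}(x)=\Phi_t(F(x))A(x)$, we have
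$$\Sigma(x)=\eta(x)I+\rho A(x)^{\mathsf T}\Sigma(F(x))A(x).$$
Adding (B.1) gives $\rho A^{\mathsf T}M(F)A\preceq M$, which is (2.2) with $r=\rho$. The two bounds follow from $\Phi_0=I$ and $\|\Phi_t\|\le\beta$. ∎

Taking $G=0$ and $\eta=1$ gives the classical metric, with $\chi=\beta^2H$.

### B.2 Averaging over Pasts

Let $Z$ be a $1/(\beta LH^2)$-net of the ball of radius $\beta R$, with $|Z|\le(1+2\beta^2LRH^2)^p$. Put
$$\mathcal E:=\log(2e|Z|H^2)\le Cp\log\big(\beta H(2+LR)\big).$$
If $\mathcal E>H$, the classical metric already satisfies both bounds of the theorem. Assume from now on that $\mathcal E\le H$.

**The weights.** Choose a power of two $N$ with $H^2+1\le N\le4H^2$. For each $z\in Z$, apply Lemma B.1 to the matrices $A(F^t(z))$. This gives $M_{z,0},\dots,M_{z,N-1}$, with $\kappa\le C\beta^4\log^2H$.

Define the distance $d(x,y):=\sup_{t\ge0}\|F^t(x)-F^t(y)\|$. It satisfies
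$$\|x-y\|\le d(x,y)\le\beta\|x-y\|,\qquad d(F(x),F(y))\le d(x,y).$$
For $z\in Z$ and $0\le t<N$, put
$$w_{z,t}(x):=\rho^t\exp\!\big(-LH^2\,d(x,F^t(z))\big),$$
$$W(x):=\sum_{z,t}w_{z,t}(x),\qquad G(x):=\frac1{W(x)}\sum_{z,t}w_{z,t}(x)M_{z,t}.$$
Then $G$ is continuous and $I\preceq G\preceq\kappa I$. Moreover,
$$w_{z,t+1}(F(x))\ge\rho\,w_{z,t}(x)\qquad\text{for }t\le N-2.\tag{B.2}$$
For $\|x\|\le\beta R$, the nearest net point contributes at least $1/e$ at $t=0$. Hence
$$1/e\le W(x)\le|Z|H.\tag{B.3}$$

Let $\eta(x)$ be the least nonnegative number for which (B.1) holds. It is continuous and at most $\beta^2\kappa$.

**The one-step error.** Fix $x$ with $\|x\|\le\beta R$. Call a pair $(z,t)$ *good* if $t\le N-2$ and $d(x,F^t(z))\le1/(LH)$. The other pairs have total weight at most
$$|Z|\rho^{N-1}+|Z|He^{-H}\le2|Z|He^{-H}\le\frac1{eH}\le\frac{W(x)}H,$$
where the middle step uses $\mathcal E\le H$. So the good pairs have total weight $W_{\rm g}\ge\rho W(x)$.

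For a good pair, $\|A(x)-A(F^t(z))\|\le1/(\rho H)$, and both matrices have norm at most $\beta$. By Lemma B.1,
$$A(x)^{\mathsf T}M_{z,t+1}A(x)\preceq M_{z,t}+\frac{2\beta\kappa}{\rho H}I.\tag{B.4}$$

Put $s:=\rho W_{\rm g}/W(F(x))$. By (B.2), $0<s\le1$. Also by (B.2), the sum defining $G(F(x))$ gives $M_{z,t+1}$ weight at least $\rho w_{z,t}(x)$ for each good pair. Bounding the remaining part by $\kappa I$ gives
$$G(F(x))\preceq\frac{s}{W_{\rm g}}\sum_{\rm good}w_{z,t}(x)M_{z,t+1}+(1-s)\kappa I.$$
Conjugate by $A(x)$, multiply by $\rho$, and apply (B.4). Since $\rho s/W_{\rm g}\le1/W(x)$, we obtain
$$\rho A(x)^{\mathsf T}G(F(x))A(x)\preceq G(x)+\Big(\frac{2\beta\kappa}H+\beta^2\kappa(1-s)\Big)I.$$
Next, $s\ge\rho^2W(x)/W(F(x))$ implies
$$1-s\le-\log s\le\log W(F(x))-\log W(x)+4/H.$$
Therefore
$$\eta(x)\le\beta^2\kappa\Big(\frac6H+\log W(F(x))-\log W(x)\Big).\tag{B.5}$$

**The total error.** Let $x$ lie on a trajectory that starts in the ball of radius $R$. All its iterates have norm at most $\beta R$. By (B.3), the numbers $y_t:=\log W(F^t(x))$ lie in an interval of length at most $\mathcal E$. Summation by parts gives
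$$\sum_{t\ge0}\rho^t(y_{t+1}-y_t)=(1-\rho)\sum_{t\ge0}\rho^t(y_{t+1}-y_0)\le\mathcal E.$$
Together with (B.5), this yields $\sum_t\rho^t\eta(F^t(x))\le\beta^2\kappa(6+\mathcal E)$. Lemma B.2 now gives a continuous contraction metric with rate $\rho$ and
$$I\preceq M(x)\preceq\big(\kappa+\beta^4\kappa(6+\mathcal E)\big)I.$$
Substituting the bounds on $\kappa$ and $\mathcal E$ gives the second term in the theorem. Take the better of this metric and the classical one. ∎

## C Proof of Theorem 4.2

**The system.** Put $q=p-3$ and $K=2\sqrt q/\epsilon$. Fix a smooth even function $\psi$ with $\psi(0)=0$, $|\psi'|\le1$, $|\psi''|\le1$, and $\psi(s)=|s|-1$ for $|s|\ge2$. Write the state as $(v,w,s_1,\dots,s_q,y)$ and define
$$F_0(v,w,s,y):=\rho\,\Big(v,\ \ \epsilon\sin(v)\,\psi'(s_1),\ \ s_2,\dots,s_q,\ \ \psi(s_1)-y/K,\ \ 4^{-1/q}y\Big).$$
The coordinates $s$ form a cyclic register. At each step the sign of $s_1$ sets the coupling from $v$ to $w$, and $\psi$ then erases that sign. The map fixes zero, and its Jacobian is $L_0$-Lipschitz for an absolute constant $L_0\ge1$.

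**Incremental stability.** Follow a tangent vector $(\dot v,\dot w,\dot s,\dot y)$ under the matrices $DF_0/\rho$ along any trajectory. The component $\dot v$ is constant, and $\dot y$ shrinks by $4^{-1/q}$ at each step.

After any number of steps, $\dot s$ is the sum of two terms. The first is the image of its initial value under a linear map of norm at most one. The second is the initial $\dot y$ times a vector whose entries are at most $K^{-1}\sum_{j\ge0}4^{-j}$ in absolute value. This vector has norm at most $\epsilon$. Hence the gain on $(\dot v,\dot s,\dot y)$ is at most $1+\epsilon$.

By Cauchy–Schwarz, the new value of $|\dot w|$ is at most $\epsilon(\dot v^2+\dot s_1^2)^{1/2}$. This component never feeds back. The total gain is thus at most $(1+\epsilon)\sqrt{1+\epsilon^2}\le\beta$. So (2.1) holds, and $F_0$ is $(\beta,\rho,\beta)$-E-δISS.

**A family of merging trajectories.** Let
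$$N:=\big\lfloor\min\{H,\ \tfrac q2\log_4(LR)\}\big\rfloor,\qquad b_t:=16\cdot4^{(N-t)/q}.$$
Let $\sigma_0,\sigma_1,\dots$ be independent uniform signs. Put $r_t=0$ for $t\ge N$, and define backward in time
$$r_t:=b_t+\rho^{-t}+\sigma_{t+q}r_{t+q}\qquad(0\le t<N).$$
We have $\rho^{-t}\le4\le b_t/4$ and $b_{t+q}=b_t/4$. Backward induction gives $b_t/2\le r_t\le2b_t$ for $t<N$. In particular, $\rho^tr_t\ge2$.

For $0\le t\le N$, set
$$x_t:=\rho^t\big(0,\ 0,\ \sigma_tr_t,\dots,\sigma_{t+q-1}r_{t+q-1},\ Kb_t\big).$$
For $t<N$,
$$\psi(\rho^t\sigma_tr_t)-\rho^tb_t=\rho^tr_t-1-\rho^tb_t=\rho^t\sigma_{t+q}r_{t+q}.$$
Hence $F_0(x_t)=x_{t+1}$. Writing $e_v,e_w$ for the first two coordinate vectors, we also have
$$DF_0(x_t)\,e_v=\rho\,(e_v+\epsilon\sigma_te_w).\tag{C.1}$$
The state $x_{t+1}$ depends only on signs with index greater than $t$. It is therefore independent of $\sigma_t$.

**Rescaling.** These states satisfy
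$$\|x_t\|\le(2\sqrt q+K)b_0\le\frac{64\sqrt q}{\epsilon}\sqrt{LR}\le\frac{LR}{L_0},$$
provided $LR\ge(64L_0)^2p/\epsilon^2$. Define $F(x):=(L_0/L)\,F_0(Lx/L_0)$. This map has $L$-Lipschitz Jacobian and the same stability constants as $F_0$. Its trajectories $\tilde x_t:=L_0x_t/L$, $t\le N$, lie in the ball of radius $R$, and $DF(\tilde x_t)=DF_0(x_t)$.

**The lower bound.** Let $M$ be as in the theorem, and put $\mu_t:=\mathbb E\,[e_v^{\mathsf T}M(\tilde x_t)e_v]$. This is a finite average, so no measurability is needed. By (2.2) and (C.1), for $t<N$,
$$\mu_t\ge\rho^2\,\mathbb E\big[(e_v+\epsilon\sigma_te_w)^{\mathsf T}M(\tilde x_{t+1})(e_v+\epsilon\sigma_te_w)\big]\ge\rho^2(\mu_{t+1}+\epsilon^2).$$
The cross term vanishes because $\sigma_t$ is independent of $\tilde x_{t+1}$, and the last step uses $M\succeq I$. Iterating, and using $\rho^{2t}\ge1/16$ for $t\le N$, gives
$$\chi\ge\mu_0\ge\epsilon^2\sum_{t=1}^N\rho^{2t}\ge\frac{\epsilon^2N}{16}.$$
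Since $q\ge p/4$ and $LR\ge16$, we have $N\ge c\min\{H,p\log(LR)\}$. ∎
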